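# A CLASSIFICATION OF THE ASSET SALE RULES WHICH CANNOT BE IMPROVED BY FAIR GAMBLES

Claude

*Autonomous unpublished manuscript*

In this article an agent owns an indivisible asset, chooses when to sell it, and may also place fair bets which are unrelated to its price. Henderson and Hobson found that for some parameter values such bets raise expected power utility. We ask what can be said without specifying a utility function.

Suppose that there is no deadline, and that the price is an exponential Brownian motion which grows in mean and tends to zero almost surely. We show that every selling rule with three or more possible sale prices wastes money: with fair bets, exactly the same law of final wealth can be reached from strictly less initial cash. Up to the law of the sale price, the rules which escape are immediate sale, sale at an upper threshold, and sale at two thresholds whose ratio is at most a critical constant.

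We also identify the agents who never gamble in any bounded, finite-horizon, discrete-time market, among those with continuous, risk-averse preferences over bounded laws on the real line. With commitment, their preferences are the suprema of monotone functions of exponential certainty equivalents. Without commitment, and under strict monotonicity, their preferences are the cash-additive ones.

**1. Introduction.** Henderson and Hobson [11] discovered that a risk-averse agent who is waiting to sell an indivisible asset may wish to gamble, even though the gambles are fair and hedge nothing. Their agent has power utility, and she gambles only in a certain range of parameters. The purpose of this article is to find out how far the phenomenon depends on the preferences of the agent.

Often it does not depend on them at all. Take the model of [11] with parameters for which the square root of the price is a martingale, and let the current price be 36. An agent with no cash decides to sell when the price reaches 25 or 169. She ends with 169 with probability $1/8$, and with 25 otherwise.

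A second agent owns the same asset and has a debt of 2. She places a fair bet which wins 27 with probability $1/4$ and loses 9 otherwise. If she loses she sells at once, and has 25. If she wins she has cash 25, and she sells only if the price reaches 144, which happens with probability $1/2$. Her final wealth has the same law as that of the first agent, although she started poorer. The difference is paid for by the drift of the asset: the mean sale price has risen from 43 to 45.

Our main result, Theorem 2, classifies the selling rules in this model which can be improved in this way. They include every rule with three or more possible sale prices, such as a sale at a fixed date or a trailing stop, and every rule with two widely separated positive thresholds. The saving can be arbitrarily close to the whole current price of the asset. Theorems 4 and 5 then reverse the question. We fix the agent, let a discrete-time market vary, and determine the risk-averse preferences for which gambling is never useful. Expected utility is not assumed.

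Earlier work on gambling by the seller of an asset is set within expected utility; see Henderson and Hobson [11, 12] and Fabre, Royer and Touzi [8]. The last of these identifies the value function, for general utilities and diffusions, as a separately concave envelope. Without gambles, the attainable laws are described by Skorokhod embedding. This is the basis of Xu and Zhou [19], Henderson, Hobson and Zeng [13] and Carr and Sturm [4]. The idea of judging a strategy by the cheapest way to reproduce its law is due to Dybvig [7]. His savings come from trading in a complete market, whereas here the asset can only be sold, once.

Exponential certainty equivalents appear in several characterizations based on other properties: time consistency in Kupper and Schachermayer [14], dynamic programming in Marthe, Garivier and Vernade [16], and additivity in Mu, Pomatto, Strack and Tamuz [17]. Blier-Wong, Lauzier and Van Oosten [3] use side payments on a coin toss in a static axiom for optimized certainty equivalents.

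The article is organized as follows. Section 2 sets out the problem and the results. Section 3 treats rules with at least three sale prices, and Section 4 treats the remaining rules. Sections 5 and 6 concern general preferences, with and without commitment. Section 7 discusses the size of the saving and other diffusions.

**2. Asset sales with fair gambles.**

2.1. *Problem definition.* Let the price of the asset satisfy

$$dY_t=Y_t\big(\sigma\,dB_t+\tfrac12\gamma\sigma^2\,dt\big),\qquad Y_0=y>0,$$

where $\sigma>0$ and $0<\gamma<1$. Put $q=1-\gamma$. Then $S=Y^q$ is a martingale and $Y_t\to0$. We set $Y_\infty=0$.

A *strategy from* $(x,y)$ is a pair $(X,\tau)$, defined on any filtered space on which $B$ is a Brownian motion. Here $\tau\le\infty$ is a stopping time and the cash holding $X$ is a càdlàg martingale with $\mathbb E[X_0]=x$ and $[X,Y]\equiv0$. We require that $X+Y$ is bounded below by a constant up to time $\tau$, and that $X$ converges on $\{\tau=\infty\}$. The final wealth is $X_\tau+Y_\tau$, and its law is said to be *attainable from* $(x,y)$. In [11] the lower bound is zero. By Lemma 12 this bound holds automatically when the final wealth is nonnegative.

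A *rule* is a strategy with $X\equiv x$. Rules may be randomized, so any advantage of gambling comes from the stakes.

DEFINITION 1. A rule $\tau$ is *dominated* if the law of $x+Y_\tau$ is attainable from $(x',y)$ for some $x'<x$. It is *efficient* if for no $x'<x$ is there a strategy from $(x',y)$ whose final wealth is at least $x+Y_\tau$ in first-order stochastic dominance.

These properties exclude each other. Both depend only on the law of $Y_\tau$, and not on $x$.

2.2. *Main result.* Let $\bar r$ be the unique solution in $(1,\infty)$ of

$$\gamma(r^{q}-1)=2q(1-r^{-\gamma});\tag{1}$$

see Lemma 13. For example, $\bar r=4$ when $\gamma=1/2$.

THEOREM 2. *Suppose $0<\gamma<1$. There is a constant $r^*=r^*(\gamma)$, with*

$$1+\frac{\gamma}{6(1+\gamma)}\le r^*\le\bar r,$$

*such that a rule is efficient if and only if its sale price has the same law as under one of the following rules:*

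(a) *sell immediately;*

(b) *sell when $Y$ first reaches a level $h>y$, if ever;*

(c) *sell when $Y$ first leaves $(l,h)$, where $0<l<y<h\le r^*l$.*

*Every other rule is dominated, by a strategy with a bounded number of bets. One bet on a fair coin suffices if the law of $Y_\tau$ has at least three positive points in its support.*

COROLLARY 3. *In this model, consider any agent who ranks strategies by the law of final wealth, and who strictly prefers to have a positive constant added to it. If she has a best rule, and its law is not one of those in* (a)–(c), *then she is strictly better off with fair gambles.*

Since the number of bets is bounded, the conclusion survives a sufficiently small fee on each bet.

2.3. *General preferences.* Let $\mathcal P$ be the set of compactly supported laws on $\mathbb R$. We write $\mu+c$ for the translate of $\mu$, and apply functionals on $\mathcal P$ to random variables through their laws. A *risk-averse preference* is a map $\Phi:\mathcal P\to\mathbb R$ such that:

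(P1) $\Phi(\delta_c)=c$;

(P2) $\Phi$ is weakly continuous on the laws carried by any given compact interval;

(P3) $\Phi(\mu)\le\Phi(\nu)$ whenever $\int u\,d\mu\le\int u\,d\nu$ for all nondecreasing concave $u$.

The exponential certainty equivalents are

$$K_a(\mu)=-\frac1a\ln\int e^{-aw}\,\mu(dw),\qquad a>0.$$

We let $K_0(\mu)$ be the mean and $K_\infty(\mu)$ the lowest point of the support. Then $K_a(\mu)$ is continuous and nonincreasing in $a\in[0,\infty]$.

A *market* is a bounded price sequence $Y_0,\dots,Y_N$ adapted to a filtration $(\mathcal F_n)$, with $\mathcal F_0$ trivial. (Prices can be made positive by transferring a constant from the cash.) At date $n$ the agent learns $\mathcal F_n$. She may then place a bounded bet with conditional mean zero, and after seeing its result she decides, possibly at random, whether to sell. She must sell by date $N$. Given $\mathcal F_n$, her bets and randomizations up to date $n$ are independent of $\mathcal F_N$.

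Let $V^g$ be the supremum of $\Phi(X_\tau+Y_\tau)$, and let $V^n$ be the supremum when no bets are placed. These are the values for an agent who can commit to a plan at date 0.

THEOREM 4. *For a risk-averse preference $\Phi$ the following are equivalent.*

(i) *$V^g=V^n$ in every market and for every initial cash.*

(ii) *In no market with $N=2$ and finitely many states does a single bet on a fair coin at date 1 yield more than $V^n$.*

(iii) *There are nondecreasing functions $\varphi_a:\mathbb R\to[-\infty,\infty)$ such that*

$$\Phi(\mu)=\sup_{0\le a<\infty}\varphi_a\big(K_a(\mu)\big),\qquad\mu\in\mathcal P.\tag{2}$$

An agent who cannot commit applies $\Phi$ at each date to the conditional law of her final wealth. A *consistent plan* prescribes "sell" or "wait" for each date, state and cash level, places no bets, and makes each choice optimally given the later ones. We say that the agent *abstains* if every market with finitely many states has a consistent plan with the following property. At no date, state and cash level does she strictly gain by placing a finitely valued fair bet and then following the plan.

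THEOREM 5. *Let $\Phi$ be a risk-averse preference which is strictly increasing for first-order stochastic dominance. The agent abstains if and only if $\Phi$ is cash-additive, that is, $\Phi(\mu+c)=\Phi(\mu)+c$ for all $\mu$ and $c$.*

It is noted in [11], Section 6.2, that an agent with exponential utility has no reason to gamble because her wealth factors out. Theorem 5 shows that without commitment this is the exact condition. With commitment it is not sufficient.

COROLLARY 6. *A cash-additive, positively homogeneous, risk-averse preference satisfies* (i) *of Theorem 4 if and only if, for some $\kappa\in[0,\infty)$,*

$$\Phi(\mu)=\sup_{a>0}\{K_a(\mu)-\kappa/a\}.$$

Up to sign this is the entropic value-at-risk of Ahmadi-Javid [1], and $\kappa=0$ gives the mean. Thus a committed agent who uses expected shortfall at a level in $(0,1)$ gambles in some market.

**3. Rules with three or more sale prices.** In this section we take $x=0$. For a law $\lambda$ on $[0,\infty)$ put $m(\lambda)=\int b^q\,\lambda(db)$. The first lemma is the classical embedding result; see Obłój [18].

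LEMMA 7. *A law $\lambda$ on $[0,\infty)$ is the law of $Y_\tau$ for some rule if and only if $m(\lambda)\le y^q$.*

PROOF. Necessity follows from Fatou's lemma. For sufficiency, wait until $S$ falls to $m(\lambda)$, which means forever if $m(\lambda)=0$. The image of $\lambda$ under $b\mapsto b^q$ is a mixture of laws on at most two points, each with mean $m(\lambda)$. Draw one of these independently of $B$, and stop when $S$ reaches its support. □

Since $(b+\delta)^q\le b^q+\delta^q$, a rule whose law has $m(\lambda)<y^q$ is dominated without any bet. If $m(\lambda)=y^q$, then Lemma 7 shows that no saving can be made by a rule, so bets are essential.

The next lemma contains the mechanism. We divide the target law into two halves in which cash has different marginal values, and use a coin toss to move cash from one half to the other.

LEMMA 8. *Let $\nu$ have compact support, and let $s$ be $C^2$ on a neighborhood of it. Suppose that $1,s,s'$ are linearly independent on the support. Then for all small $\varepsilon>0$ there are laws $\nu_\pm$ with $\nu=(\nu_++\nu_-)/2$ and*

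$$\int s(w\mp\varepsilon)\,\nu_\pm(dw)=\int s\,d\nu-\kappa\varepsilon+O(\varepsilon^2),\tag{3}$$

*where $\kappa>0$ does not depend on $\varepsilon$.*

PROOF. The Gram matrix of $1,s,s'$ in $L^2(\nu)$ is invertible. Hence their span contains functions $f,g$ with

$$\int f\,d\nu=\int sf\,d\nu=\int g\,d\nu=0,\qquad\int s'f\,d\nu=\int sg\,d\nu=1.$$

Choose $\kappa>0$ with $\kappa|f|\le1/2$ on the support, and put $c=\int s'\,d\nu$. For small $\varepsilon$ the measures $\nu_\pm=(1\pm\kappa f\pm\varepsilon cg)\nu$ are probability measures. Up to $O(\varepsilon^2)$, the left side of (3) is

$$\int(s\mp\varepsilon s')(1\pm\kappa f\pm\varepsilon cg)\,d\nu=\int s\,d\nu\pm\varepsilon c\mp\varepsilon c-\kappa\varepsilon+O(\varepsilon^2).\qquad\square$$

It is enough to make a gain on a part of the target law.

LEMMA 9. *Suppose $m(\mu)\le y^q$. Suppose there are $\theta\in(0,1)$, $z>0$ and $\kappa>0$ such that for all small $\delta>0$ some law $\rho_\delta$ is attainable from $(-\delta,z)$, with a bounded cash process, and satisfies*

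$$\theta\rho_\delta\le\mu,\qquad m(\rho_\delta)\ge z^q+\kappa.$$

*Then for small $\delta$ the law $\mu$ is attainable from $(-\delta,y)$, with no additional bets.*

PROOF. Write $\mu=\theta\rho_\delta+(1-\theta)\mu'$, and let $\lambda$ be the mixture of the point mass at $z$, with weight $\theta$, and $\mu'+\delta$, with weight $1-\theta$. For small $\delta$,

$$m(\lambda)\le\theta z^q+m(\mu)-\theta m(\rho_\delta)+\delta^q\le y^q-\theta\kappa+\delta^q\le y^q.$$

Use Lemma 7 to reach the price law $\lambda$, and assign the outcome to one of the two components, by a further randomization if necessary. In the second component sell, which gives wealth with law $\mu'$. In the first, continue with the strategy for $\rho_\delta$. □

PROPOSITION 10. *If the law $\mu$ of $Y_\tau$ has at least three points in its support, then the rule is dominated by a strategy with at most two bets. If three of these points are positive, one coin toss suffices.*

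PROOF. *Three positive points.* Let $\nu$ be the normalized restriction of $\mu$ to a compact interval in $(0,\infty)$ which has the three points in its interior. With $s(w)=w^q$, the derivative $s'=qs^{-\gamma/q}$ is a strictly convex function of $s$. Hence Lemma 8 applies. Fix a small $\varepsilon$, and choose $z$ with

$$\max_\pm m(\nu_\pm\mp\varepsilon)<z^q<m(\nu).$$

From $(-\delta,z)$, stake $\varepsilon$ on a fair coin, so that the cash becomes $\pm\varepsilon-\delta$. For small $\delta$, Lemma 7 then provides a sale price with law $\nu_\pm\mp\varepsilon+\delta$. The final wealth has law $\nu$, and Lemma 9 applies with $\rho_\delta=\nu$.

*The support is $\{0,b_1,b_2\}$, with $0<b_1<b_2$.* Take $z\in(b_1,b_2)$ and small $\varepsilon,\eta>0$. From $(-\delta,z)$, again stake $\varepsilon$ on a fair coin. After a loss, sell when total wealth reaches $b_1$ or $b_2$. After a win, sell when total wealth reaches $b_2$, unless the price first falls to $\eta$. In that event place the fair bet which takes total wealth to $0$ or $b_1$, and sell.

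The resulting law $\rho$ is carried by $\{0,b_1,b_2\}$. We evaluate its limit as $\delta,\eta\downarrow0$, writing $W$ for the final wealth. After a loss $\mathbb E[(W+\varepsilon)^q]=z^q$, so

$$\mathbb E[W^q]=z^q-\varepsilon D_-(z)+O(\varepsilon^2).$$

Here $D_-(z)$ is the mean of $qw^{-\gamma}$ under the exit law of $Y$ from $(b_1,b_2)$, started at $z$. After a win the level $b_2$ is reached with probability $z^q/(b_2-\varepsilon)^q$. Otherwise $b_1$ is reached with conditional probability $\varepsilon/b_1$. Hence

$$\mathbb E[W^q]=z^q+\varepsilon D_+(z)+O(\varepsilon^2),\qquad D_+(z)=\frac{qz^q}{b_2}+\Big(1-\frac{z^q}{b_2^q}\Big)b_1^{-\gamma}.$$

With $t=b_1/b_2$, strict concavity of $t^q$ gives

$$\lim_{z\downarrow b_1}\{D_+(z)-D_-(z)\}=b_1^{-\gamma}\{1-t^q-q(1-t)\}>0.$$

Fix in turn $z$ near $b_1$, a small $\varepsilon$, and a small $\eta$. Then $m(\rho)-z^q$ is bounded below by a positive constant for all small $\delta$. Lemma 9 applies, with $\theta$ the smallest of the three masses of $\mu$. □

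**4. Rules with at most two sale prices.** It remains to consider laws on at most two points with $m(\mu)=y^q$. These arise from immediate sale, from an upper threshold, or from two positive thresholds.

4.1. *Upper bounds.* Let $\mathcal D_c=\{(x,y):y>0,\ x+y\ge-c\}$. Call a function on $\mathcal D_c$ *separately concave* if it is concave in $x$ for fixed $y$, and concave in $s=y^q$ for fixed $x$. The use of such functions goes back to Aumann and Hart [2]; for the present problem see [8].

A separately concave function $F$ which is bounded below is nondecreasing in each variable, because its sections are unbounded to the right. We put $F(x,0)=F(x,0+)$ and $F^+(x,y)=F(x+,y)$.

LEMMA 11. *Let $F$ be separately concave and bounded below on $\mathcal D_c$. For a strategy from $(x,y)$ with $X+Y\ge-c$ up to time $\tau$,*

$$\mathbb E[F(X_\tau,Y_\tau)\mid\mathcal F_t]\le F^+(X_{t\wedge\tau},Y_{t\wedge\tau}),\qquad\mathbb E[F(X_\tau,Y_\tau)]\le F^+(x,y).$$

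PROOF. Work in the variables $(x,s)$. Let $F_\varepsilon(x,s)$ be the average of $F(x+\varepsilon v_1,s+\varepsilon v_2)$ against a smooth density with compact support in $(0,1)^2$. Then $F_\varepsilon$ is smooth up to the boundary, is separately concave, and satisfies $F_\varepsilon\ge F$.

Since $[X,S]\equiv0$, the second-order terms and the jump terms in Itô's formula for $F_\varepsilon(X,S)$ are nonpositive. This process, stopped at $\tau$, is thus a local supermartingale which is bounded below. Fatou's lemma gives the first inequality with $F_\varepsilon$ on the right. Jensen's inequality for $X_0$ then gives the second.

Finally, if $x''>x$ and $\varepsilon$ is small, then $F_\varepsilon(x,s)\le F(x'',s+\varepsilon)$. The right side tends to $F(x'',s)$, since $s$ is interior to the section at $x''$. Hence $\limsup F_\varepsilon\le F^+$. □

LEMMA 12. *If a strategy from $(x,y)$ has nonnegative final wealth, then $X+Y\ge0$ up to time $\tau$, and $x+y\ge0$.*

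PROOF. The function $y^{-\gamma}$ is convex in $s$. For $\varepsilon>0$, let $Z(y)$ agree with it for $y\ge\varepsilon$, and with its tangent in $s$ at that point for $y\le\varepsilon$. Then $Z$ is bounded, convex in $s$, and at most $y^{-\gamma}$. The function

$$F(x,y)=y^q+\min(x,0)Z(y)$$

is continuous, separately concave, and bounded below on each $\mathcal D_c$. It is nonnegative where $x+y\ge0$, and negative where $x+y<0$ and $y\ge\varepsilon$. By Lemma 11, $F(X_{t\wedge\tau},Y_{t\wedge\tau})\ge0$ and $F(x,y)\ge0$. Let $\varepsilon\downarrow0$ and use right-continuity. □

After a translation, Lemma 12 shows that immediate sale is efficient.

For an upper threshold we may take $x=0$ and $h=1>y$, by translation and scaling. The rule gives wealth $1$ with probability $y^q$, and $0$ otherwise. On $\mathcal D_0$ let

$$F(x,y)=\min\{1,\ y^q+x(1-\gamma y^q)^+\}.$$

This is concave in $x$, and it is concave in $s$ when $x\le0$. When $x>0$ it is concave on $s\le1/\gamma$ and equals its maximum $1$ on $s\ge1/\gamma$, so it is again concave.

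The weighted arithmetic–geometric mean inequality gives $qy^{-\gamma}+\gamma y^q\ge1$. It follows that $F\ge0$ on $\mathcal D_0$. It also follows that $F=1$ where $x+y\ge1$, because

$$y^q+(1-y)(1-\gamma y^q)=1+y(qy^{-\gamma}+\gamma y^q-1)\ge1.$$

Suppose a strategy from $(x',y)$, with $x'<0$, has final wealth $W\ge0$. By Lemmas 11 and 12, $\mathbb P(W\ge1)\le F(x',y)<y^q$. Hence the rules in (b) are efficient.

4.2. *A goal problem.* Consider thresholds $0<l<y<h$. Translate and scale so that the two final wealths are $0$ and $1$. The initial cash is then $-\ell$, where $\ell=l/(h-l)$, and the thresholds are $\ell$ and $\ell+1$. The probability of ending at $1$ is

$$H(\ell,y)=A(\ell)(y^q-\ell^q),\qquad A(\ell)=\frac1{(\ell+1)^q-\ell^q}.$$

We compare this with the value of a gambling problem in the style of Dubins and Savage [6]. Call a strategy *simple* if it keeps total wealth in $[0,1]$, ends with wealth $0$ or $1$, and consists of a bounded number of steps. Each step is either a fair bet with two outcomes, or a wait until $Y$ reaches one of two positive levels on either side of its current value.

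For $0\le x+y\le1$, let $G(x,y)$ be the supremum over simple strategies of the probability of ending at $1$. Put $G=1$ for $x+y>1$. Since a simple strategy may be preceded by one more step, $G$ is separately concave on $\mathcal D_0$. By Jensen's inequality,

$$G\le F\quad\text{for each separately concave }F\ge0\text{ on }\mathcal D_0\text{ with }F=1\text{ on }\{x+y\ge1\}.\tag{4}$$

On $\ell\le y\le\ell+1$ the difference $G(-\ell,y)-H(\ell,y)$ is nonnegative and concave in $s$. It therefore either vanishes identically or is positive throughout the interior. Let $\mathcal E$ be the set of $\ell>0$ for which it vanishes.

LEMMA 13. *Equation* (1) *has a unique solution $\bar r>1$. Put $\bar\ell=1/(\bar r-1)$. Then $H_{\ell\ell}(\ell,\cdot)\le0$ on $[\ell,\ell+1]$ if and only if $\ell\ge\bar\ell$. For $\ell\ge2$ we have $H_{\ell\ell}\le-\gamma/(3\ell)$ on this interval.*

PROOF. Since $H_{\ell\ell}$ is affine in $y^q$, it suffices to examine the endpoints. We can also write $H=1+A(\ell)(y^q-(\ell+1)^q)$. Differentiating the two forms of $H$ gives

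$$H_{\ell\ell}(\ell,y)=-qAy^{-\gamma}\Big(\frac{2A'}A-\frac\gamma y\Big),\qquad y\in\{\ell,\ell+1\}.\tag{5}$$

With $r=1+1/\ell$ we have $A'/A=\gamma J(r)/\ell$, where

$$J(r)=\frac{\int_1^rv^{-\gamma-1}\,dv}{\int_1^rv^{-\gamma}\,dv}.$$

This is a weighted average of $1/v$ over $[1,r]$. It decreases strictly from $1$ to $0$, and (1) says that $J(r)=1/2$. Also $J(r)\ge1/r$, so $A'/A\ge\gamma/(\ell+1)$. Hence (5) is always negative at $y=\ell+1$, and it is nonpositive at $y=\ell$ exactly when $r\le\bar r$.

Now let $\ell\ge2$. At $y=\ell$ we have $qAy^{-\gamma}\ge1$, and the bracket in (5) is at least $\gamma/(3\ell)$. At $y=\ell+1$ we have $qAy^{-\gamma}\ge2/3$, and the bracket is at least $2\gamma/(3\ell)$. □

PROPOSITION 14. *$\mathcal E=[\ell^*,\infty)$ for some $\ell^*$ with $\bar\ell\le\ell^*\le6+6/\gamma$.*

PROOF. *Lower bound.* Let $\ell_0\in\mathcal E$ and $\ell_0<y<\ell_0+1$. Near $\ell_0$, the concave function $\ell\mapsto G(-\ell,y)$ lies above $H(\cdot,y)$, and the two agree at $\ell_0$. So they have the same derivative there, and $H_{\ell\ell}(\ell_0,y)\le0$. By Lemma 13, $\ell_0\ge\bar\ell$.

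*Larger values belong to $\mathcal E$.* Define $F(-\ell,y)$ to be $G(-\ell,y)$ for $\ell\le\ell_0$, and $\min\{1,H(\ell,y)\}$ for $\ell>\ell_0$. It is concave in $s$. For concavity in $\ell$ there are three cases.

- If $y\le\ell_0$, then $F=G$ on the whole section.
- If $y\ge\ell_0+1$, then $F=1$ for $\ell\le y-1$. On $[y-1,y]$ we have $F=H\le1$, which is concave by Lemma 13.
- If $\ell_0<y<\ell_0+1$, two concave pieces meet at $\ell_0$ with the same value and derivative.

By (4), $G\le F$, and so $[\ell_0,\infty)\subseteq\mathcal E$.

*Upper bound.* Put $L=6+6/\gamma$ and

$$\psi(\ell)=\frac{\gamma}{6L}\big((L-\ell)^+\big)^2.$$

Then $\psi\ge1$ for $\ell\le3$, since $(L-3)^2\ge L(L-6)$. We may therefore define $F$ on $\mathcal D_0$ by

$$F(-\ell,y)=1\quad(\ell\le3),\qquad F(-\ell,y)=\min\{1,H(\ell,y)+\psi(\ell)\}\quad(\ell\ge2).$$

This function is concave in $s$. For $y\le2$ it equals $1$. For $y>2$, Lemma 13 shows that $H+\psi$ is concave in $\ell$ on $[\max(2,y-1),y]$, and $F=1$ at and to the left of the left endpoint. So $F$ is separately concave. Since $\psi(L)=0$, (4) gives $L\in\mathcal E$.

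Finally, $\mathcal E$ contains its infimum, because $G(\cdot,y)$ is continuous where $x+y>0$. □

4.3. *Proof of Theorem 2.* Put $r^*=1+1/\ell^*$, so that $h/l\le r^*$ exactly when $\ell\in\mathcal E$. Only the rules with two positive thresholds remain. Write $p=H(\ell,y)\in(0,1)$.

Suppose $\ell\in\mathcal E$, and let a strategy from $(x',y)$ with $x'<-\ell$ have final wealth $W\ge0$. The concave function $G(\cdot,y)$ is strictly increasing until it reaches $1$. By Lemmas 11 and 12,

$$\mathbb P(W\ge1)\le G^+(x',y)<G(-\ell,y)=p.$$

Hence the rule is efficient.

Suppose $\ell\notin\mathcal E$. For small $\delta>0$ we have $G(-\ell-\delta,y)>p$, so some simple strategy from $(-\ell-\delta,y)$ ends at $1$ with probability greater than $p$. An immediate bet to $\{0,1\}$ does so with probability $y-\ell-\delta$. This is less than $p$, because $H$ is concave in $y$. A random choice between the two strategies gives probability exactly $p$, and so the rule is dominated. □

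**5. General preferences with commitment.** We now prove Theorem 4. Clearly (i) implies (ii).

5.1. *Sufficiency of the representation.* For $a>0$ define

$$M_N=e^{-aY_N},\qquad M_n=\min\{e^{-aY_n},\mathbb E[M_{n+1}\mid\mathcal F_n]\}.$$

Let $X_n$ be the cash after the bet at date $n$. By Jensen's inequality and the conditional independence assumption, $e^{-aX_n}M_n$ is a submartingale in the filtration of the agent. Hence

$$\mathbb E[e^{-a(X_\tau+Y_\tau)}]\ge e^{-ax}M_0.$$

Equality holds for the rule $\tau_a=\min\{n:M_n=e^{-aY_n}\}$, and so $K_a(X_\tau+Y_\tau)\le K_a(x+Y_{\tau_a})$. The Snell envelope of $Y$ gives the same conclusion for $a=0$. Under (2),

$$\Phi(X_\tau+Y_\tau)\le\sup_a\varphi_a\big(K_a(x+Y_{\tau_a})\big)\le\sup_a\Phi(x+Y_{\tau_a})\le V^n.$$

Thus (iii) implies (i). The same interchange of suprema is used for entropic value-at-risk by Hau et al. [10].

5.2. *Local utility functions.* For the converse we use local utility functions in the sense of Machina [15]. Since $\Phi$ need not be differentiable or concave, they will be produced by penalization. The key inequality is

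$$\frac12u(y+d)+\frac12\int u(b-d)\,\lambda(db)\le\max\Big\{u(y),\int u\,d\lambda\Big\}.\tag{6}$$

LEMMA 15. *Let $u$ be concave, nondecreasing and nonconstant on $(\alpha,\beta)$. Suppose* (6) *holds for every $y$ and every law $\lambda$ on at most two points in this interval, for all small $|d|$. Then $u(w)$ is a positive affine transformation of $w$, or of $-e^{-aw}$ for some $a>0$.*

PROOF. Take points of differentiability $b_1<y<b_2$ with $u(b_1)<u(b_2)$. Choose $\lambda$ on $\{b_1,b_2\}$ with $\int u\,d\lambda=u(y)$. The left side of (6) has a local maximum at $d=0$, so $u'(y)=\int u'\,d\lambda$.

Thus $(u(y),u'(y))$ lies on the line through the corresponding points at $b_1$ and $b_2$. That is, $u'=\kappa-au$ almost everywhere on $(b_1,b_2)$, for constants $\kappa$ and $a$. Solving this equation gives the stated form, and $a\ge0$ by concavity. Now let $b_1\downarrow\alpha$ and $b_2\uparrow\beta$. □

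We regard laws on a finite grid $\Gamma$ as vectors, with the Euclidean norm and inner product.

LEMMA 16. *Assume* (ii). *Let $\omega$ be a law which charges every point of an equally spaced grid $\Gamma$. Suppose $u:\Gamma\to\mathbb R$ satisfies*

$$\Phi(\omega')\le\Phi(\omega)+\langle u,\omega'-\omega\rangle+O(|\omega'-\omega|^2)\tag{7}$$

*for laws $\omega'$ on $\Gamma$. Then $u$ is nondecreasing and concave, and* (6) *holds whenever all the points involved lie in $\Gamma$.*

PROOF. Moving a little mass upward does not decrease $\Phi$, so (7) shows that $u$ is nondecreasing.

Suppose (6) fails, and put $\pi=\frac12\delta_{y+d}+\frac12(\lambda-d)$. For small $\theta>0$ we can write $\omega=\theta\pi+(1-\theta)\chi$ for a law $\chi$. Take zero initial cash and the following market. At date 0 the price is $\min\Gamma$. At date 1 the agent learns which of two cases has occurred. With probability $1-\theta$ the price is drawn from $\chi$ and then stays fixed. With probability $\theta$ it equals $y$, and at date 2 it is drawn from $\lambda$.

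Every law attainable without bets is stochastically dominated by one of the laws

$$\omega+\theta\{p\delta_y+(1-p)\lambda-\pi\},\qquad0\le p\le1.$$

By (7) and the failure of (6), we have $V^n<\Phi(\omega)$ for small $\theta$. But in the second case the agent can stake $|d|$ on a coin, sell if she receives $d$, and wait if she receives $-d$. This gives the law $\omega$, contrary to (ii).

Concavity is the case $\lambda=\delta_y$ of (6). □

The penalization in the next proof is that of the mean value inequality of Clarke and Ledyaev [5].

PROPOSITION 17. *Assume* (ii). *If $K_a(\nu)\le\max_{i\le k}K_a(\mu_i)$ for all $a\in[0,\infty)$, then*

$$\Phi(\nu)\le\max\{\Phi(\mu):\mu\text{ is a mixture of }\mu_1,\dots,\mu_k\}.$$

PROOF. Suppose not. Choose $[\alpha,\beta]$ with all the supports in its interior, and put $\nu'=(1-\varepsilon)(\nu-\varepsilon)+\varepsilon\delta_\alpha$. For small $\varepsilon$, the law $\nu-\varepsilon$ is carried by $(\alpha,\beta)$, and $\Phi(\nu')$ exceeds the maximum by some $3\eta>0$. Moreover

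$$K_a(\nu')<\max_iK_a(\mu_i),\qquad0\le a<\infty.\tag{8}$$

Take a grid from $\alpha$ to $\beta$ with small mesh $\Delta$. Round $\nu'$ and each $\mu_i$ down to the grid, and mix each with the uniform law on the grid, giving the latter weight $\Delta$. Call the results $\hat\nu$ and $\hat\mu_i$. By (P2), $\Phi(\hat\nu)$ exceeds the value of every mixture of the $\hat\mu_i$ by at least $2\eta$.

For $t_i\ge0$ with $\sum t_i\le1$, put $\zeta(t)=\hat\nu+\sum t_i(\hat\mu_i-\hat\nu)$. Maximize

$$\Phi(\omega)+\eta\sum t_i-\Lambda|\omega-\zeta(t)|^2$$

over such $t$ and over laws $\omega$ on the grid. The maximum is at least $\Phi(\hat\nu)$, so at a maximizer $|\omega-\zeta(t)|\to0$ as $\Lambda\to\infty$. For large $\Lambda$ it follows that $\omega$ charges every grid point, and that $\sum t_i<1$.

Put $u_\Delta=2\Lambda(\omega-\zeta(t))$. Varying $\omega$ gives (7). Increasing $t_i$ gives

$$\langle u_\Delta,\hat\nu-\hat\mu_i\rangle\ge\eta>0\qquad\text{for every }i.\tag{9}$$

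Thus $u_\Delta$ is nonconstant, and Lemma 16 applies to it. Normalize it so that $u_\Delta(\alpha)=0$ and $u_\Delta(\beta)=1$, which preserves (6) and the sign in (9), and interpolate linearly.

Along a sequence $\Delta\to0$ these concave functions converge locally uniformly on $(\alpha,\beta]$. The limit $u$ satisfies (6) for two-point laws in $(\alpha,\beta)$. From (9),

$$(1-\varepsilon)\int u\,d(\nu-\varepsilon)\ge\int u\,d\mu_i\qquad\text{for every }i.$$

This excludes $u\equiv1$, so $u$ is nonconstant. Setting $u(\alpha)=u(\alpha+)\ge0$, we obtain $\int u\,d\nu'\ge\int u\,d\mu_i$ for every $i$. By Lemma 15, $u$ is linear or exponential, and this contradicts (8). □

5.3. *Necessity of the representation.* Proposition 17 does not yet give (2), since an agent may strictly prefer a mixture to each of its components. We remove this possibility by using rare large losses. This is where we need $\Phi$ to be defined on the whole line.

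PROPOSITION 18. *Assume* (ii), *and put $c_t(a)=\sup\{K_a(\mu):\Phi(\mu)\le t\}$. Then $\Phi(\nu)\le t$ if and only if $K_a(\nu)\le c_t(a)$ for all $a\in[0,\infty)$.*

PROOF. Only sufficiency needs proof. Write $k(a)=K_a(\nu)$. Mixing in a small mass at a low point lowers every $K_a$, so by (P2) we may assume that $k(\infty)\le t$.

Fix $\varepsilon>0$. Choose $0=a_0<a_1<\dots<a_n<a_{n+1}=\infty$ with $k(a_{j-1})-k(a_j)\le\varepsilon$. For $1\le j\le n+1$ choose $\mu_j$ with

$$\Phi(\mu_j)\le t,\qquad K_{a_j}(\mu_j)\ge k(a_j)-\varepsilon,$$

taking $\mu_{n+1}=\delta_{k(\infty)}$. Put $w_j=k(a_j)-2\varepsilon$. For $j\le n$ choose $b_j\in(a_{j-1},a_j)$, and for large $R$ set

$$T_j=(1-e^{-b_jR})\delta_{w_j}+e^{-b_jR}\delta_{-R},\qquad T_{n+1}=\delta_{w_{n+1}}.$$

*Every mixture $T=\sum p_iT_i$ has $\Phi(T)\le t$.* Fix $p\in(0,1/(n+1)]$ with $np(w_1-w_{n+1})\le\varepsilon$. Let $j$ be the first index with $p_j\ge p$. The $w_i$ are nonincreasing, so the mean of $T$ is at most $w_j+\varepsilon\le K_{a_j}(\mu_j)$. Hence $K_a(T)\le K_a(\mu_j)$ for $a\le a_j$. If $j\le n$ and $a\ge a_j$, then

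$$K_a(T)\le K_{a_j}(T)\le-R\Big(1-\frac{b_j}{a_j}\Big)-\frac{\ln p}{a_j}.$$

For large $R$, uniformly in the mixture, this is below $K_\infty(\mu_j)$. Proposition 17, applied with the single law $\mu_j$, gives $\Phi(T)\le\Phi(\mu_j)\le t$.

*Comparison of the $T_j$ with $\nu$.* Let $a_{j-1}\le a\le a_j$ with $j\le n$. As $R\to\infty$ we have $K_{a_j}(T_{j+1})\to w_{j+1}$. This is trivial for $j=n$, and follows from $b_{j+1}>a_j$ otherwise. So for large $R$,

$$K_a(T_{j+1})\ge w_{j+1}-\varepsilon\ge k(a)-5\varepsilon.$$

For $a\ge a_n$ we have $K_a(T_{n+1})\ge k(a)-3\varepsilon$. A second use of Proposition 17 gives $\Phi(\nu-5\varepsilon)\le t$. Let $\varepsilon\downarrow0$. □

To complete the proof of Theorem 4, put $\varphi_a(k)=\inf\{t:k\le c_t(a)\}$. Then $\varphi_a(K_a(\mu))\le\Phi(\mu)$ for every $a$. If $t<\Phi(\mu)$, Proposition 18 provides $a$ with $K_a(\mu)>c_t(a)$. Since $c_t(a)$ is nondecreasing in $t$, it follows that $\varphi_a(K_a(\mu))\ge t$. This proves (2).

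PROOF OF COROLLARY 6. The displayed preference has the form (2). Conversely, cash-additivity and Proposition 18 give $\Phi=\sup_{a\ge0}\{K_a-c_0(a)\}$. Here $c_0$ is nonnegative, nonincreasing and finite somewhere. Since $K_a(vW)=vK_{va}(W)$ for $v>0$, homogeneity gives $c_0(a)=vc_0(va)$. Hence $c_0(a)=\kappa/a$ for $a>0$, with $\kappa<\infty$. The term $a=0$ is redundant, because $c_0(0)\ge c_0(0+)$. □

**6. General preferences without commitment.** In this section we prove Theorem 5. If $\Phi$ is cash-additive, backward induction gives a consistent plan which does not depend on the cash level. A bet then only adds independent noise of mean zero, and by (P3) the agent abstains.

For the converse, suppose that she abstains. We work with finitely supported laws. Put $e_\mu(x)=\Phi(\mu+x)-x$, and let $\mathcal N$ be the set of $\mu$ for which $e_\mu$ is not constant on any neighborhood of $0$. If $\mathcal N$ is empty, then each $e_\mu$ is constant, and cash-additivity follows from (P2).

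Let $\mathcal S$ be the set of $\mu$ such that

$$\Phi\big(\theta\mu+(1-\theta)\chi\big)=\Phi\big(\theta\delta_{\Phi(\mu)}+(1-\theta)\chi\big)\tag{10}$$

for all $\theta\in(0,1)$ and all $\chi$. By (P2), this property is preserved under weak limits on a compact interval.

*Step 1: $\mathcal N\subseteq\mathcal S$.* The idea is that a very small bet can change a later decision. Let $\mu\in\mathcal N$ and $\varepsilon\in(0,1)$. Choose $x_1,x_2\in(-\varepsilon,\varepsilon)$ and $y$ with $e_\mu(x_1)<y<e_\mu(x_2)$. Use the market in the proof of Lemma 16, with $\lambda=\mu$ and with the date 0 price strictly below all the others.

Every consistent plan waits at date 0. In the case which has probability $\theta$, it sells at date 1 if the cash is $x_1$ and waits if the cash is $x_2$. As $\varepsilon\to0$, the date 0 values at these two cash levels converge to the two sides of (10).

From either level, there is a fair bet at date 0 which moves the cash to the other with probability $1-\sqrt\varepsilon$, and otherwise moves it by at most $2\sqrt\varepsilon$. If (10) failed, one of these bets would be strictly profitable for small $\varepsilon$.

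*Step 2: if $\mathcal N$ is not empty, then every law is in $\mathcal S$.* Fix $\mu\in\mathcal N$, a law $\chi$ and $\theta\in(0,1)$. Put

$$c=\Phi(\mu),\qquad\bar\mu=\theta\mu+(1-\theta)\chi,\qquad\nu_z=\theta\delta_z+(1-\theta)\chi.$$

We claim that $\nu_c\in\mathcal S$. Suppose not. Since $\mu\in\mathcal S$, the laws $\bar\mu$ and $\nu_c$ can be exchanged in any mixture without changing $\Phi$. So $\bar\mu\notin\mathcal S$, and by Step 1, $e_{\bar\mu}$ is constant near $0$.

Also $\nu_z+x\notin\mathcal S$ for all $(z,x)$ near $(c,0)$. By Step 1 again, $\Phi(\nu_z+x)=x+\Phi(\nu_z)$ there. Now let $x$ be near $0$ with $\mu+x\in\mathcal N$. Applying (10) to $\mu+x$ gives

$$\Phi(\nu_c)=e_{\bar\mu}(x)=\Phi(\nu_{e_\mu(x)}+x)-x=\Phi(\nu_{e_\mu(x)}).$$

By strict monotonicity, $e_\mu(x)=c$. Thus, near $0$, the continuous function $e_\mu$ is locally constant wherever it differs from $c$. It must therefore equal $c$ near $0$, contrary to $\mu\in\mathcal N$. This proves the claim. Letting $\theta\downarrow0$ gives $\chi\in\mathcal S$.

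*Step 3.* Suppose $\mathcal N$ is not empty. By Step 2 and (P2), equation (10) holds for all laws in $\mathcal P$. The Nagumo–Kolmogorov–de Finetti theorem ([9], Theorem 215) states that a strictly monotone functional on the laws on a compact interval which satisfies (P1) and (10) has the form $u^{-1}(\int u\,d\mu)$, with $u$ continuous and strictly increasing.

By (P3), $u$ is concave. Abstention in the one-period market with initial price $y$ and final price law $\lambda$ gives (6). By Lemma 15, $\Phi=K_a$ for some $a$, on each compact interval. Then $\mathcal N$ is empty, a contradiction. □

**7. Conclusions and further remarks.**

7.1. *The size of the saving.* Return to the model of Section 2.1. The *saving* on a rule is the supremum of $x-x'$ over those $x'$ from which its law of final wealth is attainable.

PROPOSITION 19. *For $0<\gamma<1$, the supremum of the savings over rules with $\mathbb E[Y_\tau^q]=y^q$ is $y$.*

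PROOF. Take $x=0$. Lemma 12 shows that no saving exceeds $y$.

Let $0<\varepsilon<y$. By [11], Proposition 9(iv), with relative risk aversion equal to $\gamma$, the supremum of $\mathbb E[W^q]$ is infinite over nonnegative final wealths $W$ attainable from $(\varepsilon-y,y)$. By stopping at a large fixed time and using Fatou's lemma, we find such a $W$ with $y^q\le\mathbb E[W^q]<\infty$. Mixing with immediate sale, we can arrange that $\mathbb E[W^q]=y^q$. By Lemma 7, $W$ has the law of the sale price under some rule, and the saving on that rule is at least $y-\varepsilon$. □

7.2. *Other diffusions.* Lemma 8 does not use the scaling of exponential Brownian motion. Let $dY=b(Y)\,dt+\sigma(Y)\,dB$ on an open interval, with continuous coefficients and $\sigma>0$, and let $s$ be the scale function.

PROPOSITION 20. *Suppose a rule sells no later than the exit time from a compact subinterval. If $1,s,s'$ are linearly independent on the support of the law of $Y_\tau$, then the rule is dominated by a strategy with one coin toss at time zero. This holds whenever $b/\sigma^2$ is strictly monotone and there are at least three possible sale prices.*

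PROOF. The law $\nu$ of $Y_\tau$ satisfies $\int s\,d\nu=s(y)$. By (3), and since $s'>0$, there are $c_\pm=O(\varepsilon)$ with

$$c_\pm<\pm\varepsilon,\qquad\int s(w-c_\pm)\,\nu_\pm(dw)=s(y).$$

Start with cash $(c_++c_-)/2<0$, toss a coin to reach $c_\pm$, and embed $\nu_\pm-c_\pm$ as in Lemma 7. For the last assertion, $ds'/ds=-2b/\sigma^2$, so $s'$ is a strictly convex or strictly concave function of $s$. □

This covers, for example, an Ornstein–Uhlenbeck price.

7.3. *Concluding remarks.* In the model of Henderson and Hobson, the case for gambling can be made from the law of final wealth alone. A seller who prefers more to less, and who declines fair bets, can be behaving optimally only if her sale price is distributed as under one of three kinds of threshold rule. In particular, her stop-loss must be either absent or within the factor $r^*$ of her upper threshold.

Two quantitative questions remain open. We have characterized $r^*$ through the goal problem of Section 4.2 and bounded it on both sides, but we have no closed form for it. Nor do we have a formula for the least initial cash from which a given law can be attained.

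## REFERENCES

[1] AHMADI-JAVID, A. (2012). Entropic value-at-risk: A new coherent risk measure. *J. Optim. Theory Appl.* **155** 1105–1123.

[2] AUMANN, R. J. and HART, S. (1986). Bi-convexity and bi-martingales. *Israel J. Math.* **54** 159–180.

[3] BLIER-WONG, C., LAUZIER, J.-G. and VAN OOSTEN, Z. (2026). An axiomatic foundation for optimized certainty equivalents. arXiv:2611.22119.

[4] CARR, P. and STURM, S. (2026). When to sell an asset? A distribution builder approach. arXiv:2608.18783.

[5] CLARKE, F. H. and LEDYAEV, YU. S. (1994). Mean value inequalities in Hilbert space. *Trans. Amer. Math. Soc.* **344** 307–324.

[6] DUBINS, L. E. and SAVAGE, L. J. (1965). *How to Gamble If You Must.* McGraw-Hill, New York.

[7] DYBVIG, P. H. (1988). Inefficient dynamic portfolio strategies or how to throw away a million dollars in the stock market. *Rev. Financ. Stud.* **1** 67–88.

[8] FABRE, E., ROYER, G. and TOUZI, N. (2018). Liquidation of an indivisible asset with independent investment. *Math. Finance* **28** 153–176.

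[9] HARDY, G. H., LITTLEWOOD, J. E. and PÓLYA, G. (1952). *Inequalities*, 2nd ed. Cambridge Univ. Press.

[10] HAU, J. L., PETRIK, M., GHAVAMZADEH, M. and RUSSEL, R. (2022). RASR: Risk-averse soft-robust MDPs with EVaR and entropic risk. arXiv:2209.04067.

[11] HENDERSON, V. and HOBSON, D. (2008). An explicit solution for an optimal stopping/optimal control problem which models an asset sale. *Ann. Appl. Probab.* **18** 1681–1705.

[12] HENDERSON, V. and HOBSON, D. (2013). Risk aversion, indivisible timing options, and gambling. *Oper. Res.* **61** 126–137.

[13] HENDERSON, V., HOBSON, D. and ZENG, M. (2018). Optimal stopping and the sufficiency of randomized threshold strategies. *Electron. Commun. Probab.* **23**.

[14] KUPPER, M. and SCHACHERMAYER, W. (2009). Representation results for law invariant time consistent functions. *Math. Financ. Econ.* **2** 189–210.

[15] MACHINA, M. J. (1982). "Expected utility" analysis without the independence axiom. *Econometrica* **50** 277–323.

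[16] MARTHE, A., GARIVIER, A. and VERNADE, C. (2023). Beyond average return in Markov decision processes. arXiv:2310.20266.

[17] MU, X., POMATTO, L., STRACK, P. and TAMUZ, O. (2024). Monotone additive statistics. *Econometrica* **92** 995–1031.

[18] OBŁÓJ, J. (2004). The Skorokhod embedding problem and its offspring. *Probab. Surv.* **1** 321–390.

[19] XU, Z. Q. and ZHOU, X. Y. (2013). Optimal stopping under probability distortion. *Ann. Appl. Probab.* **23** 251–282.
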